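\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\THR{\mathrm{THR}}
\def\Hs{H_{\mathrm{set}}}
\def\Hl{H_{\mathrm{lat}}}

\begin{document}

\title{\bf Safe Individualized Treatment Rules from Replicated Trials:\\ Sharp Harm Bounds and Minimax Rates\\ without Cross-World Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment rule that limits the proportion of individuals harmed needs an upper bound on that proportion. Existing rules use either the Fr\'echet--Hoeffding bound, which is often very wide, or an untestable statement about the correlation between potential outcomes. We determine how far an experiment can replace such a statement. Each of $N$ matched sets, such as a family or a patient seen on several occasions, has $M$ units, of which $k$ are randomized. The dependence among their potential outcomes is arbitrary. For pairs, we find the identified set of the harm rate in closed form. Its width is at most the test--retest discordance, whereas the usual two-sequence crossover leaves the Fr\'echet--Hoeffding interval unchanged. For general $k$, we construct a score that bounds the harm rate under every distribution. It yields a rule that is safe in finite samples. We compare this rule with one whose harm bound adjusts for all unmeasured traits shared within a set. For a fixed class of rules, its regret is of order
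\[
k^{-1}+(M\log M)^{-1/2}+(k\log N)^{-1/2}+N^{-1/2},
\]
and no safe learner does better under any design, adaptive or not. We also treat ordinal and continuous outcomes.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) maps baseline covariates to a treatment decision. A rule that is good on average can still leave many people worse off than they would have been without treatment. Their proportion is the harm rate of the rule. Wu et al.\ (2025) proposed maximizing the mean outcome under a ceiling on the harm rate, and they described the oracle solution. The oracle cannot be computed, because harm is an event involving both potential outcomes. They therefore offered two substitutes. The first replaces the harm rate by its Fr\'echet--Hoeffding upper bound and can be very conservative. The second tightens this bound using an expert's lower limit for the correlation between the potential outcomes. It need not be safe if the expert is wrong.

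The case for a positive correlation is that unmeasured health status drives both potential outcomes. Empirical support comes from twin, split-body and crossover studies, in which the two outcomes of a pair serve as proxies for the two potential outcomes of one unit (Bodik et al., 2025). Two units are not one unit, however, and this leaves a basic question. \emph{What can replicated data prove about the harm rate when nothing is assumed about how the replicates are related, and how many replicates are needed?}

The answer can change decisions considerably. Suppose that the success probabilities are $0.4$ under control and $0.6$ under treatment, and that at most $5\%$ of the population may be harmed. The Fr\'echet--Hoeffding bound is $0.40$, so only $12.5\%$ can be treated. Assuming a nonnegative correlation gives the bound $0.16$ and allows $31\%$. Now suppose that twins agree $85\%$ of the time in the same arm and $75\%$ of the time in opposite arms. Theorem~\ref{thm1} then gives the bound $0.10$ and allows $50\%$, with no assumption on the correlation.

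This article makes three contributions. First, we derive the identified set of the harm rate for pairs. We also show that a trial in which the two units always receive opposite treatments carries no information on harm beyond the marginal distributions.

Second, we find the exact order at which replication removes the conservativeness of the Fr\'echet--Hoeffding bound. Suppose that $k$ of the $M$ units in each set are randomized. The sharp bound approaches the bound adjusted for all shared latent traits at the rate $k^{-1}+(M\log M)^{-1/2}$. The main tool is an explicit score whose expectation bounds the harm within \emph{every} set, so its validity requires no latent-variable model.

Third, we use this score to build an ITR that controls the harm rate in finite samples under all distributions. We prove matching upper and lower bounds on its regret, jointly in $N$, $k$ and $M$. The lower bound covers adaptive designs.

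Our work builds on several literatures. Covariate-adjusted harm bounds are studied by Zhang et al.\ (2013) and Kallus (2022), and correlation-based bounds by Wu et al.\ (2024). Ji et al.\ (2023) obtain valid bounds from dual variables, and our score is a dual variable in their sense. Scauda et al.\ (2026) study harm-constrained policy changes. Jin and Egami (2026) obtain finite-sample safety and attain the best reward allowed by the Fr\'echet--Hoeffding bound. Their benchmark is optimal for unreplicated data, and replication lets us pass it.

The closest earlier work is that of Gadbury et al.\ (2004) and Albert et al.\ (2005), who used matched pairs and blocks to tighten harm bounds. Senn (2016) argued that individual response should be studied by replicate crossover. To our knowledge, neither the identified set for pairs nor the rates have been derived. The compatibility problem for pairs is the one behind Bell's inequalities (Fine, 1982).

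The polynomial approximation and moment matching that we use come from Lepski et al.\ (1999) and Cai and Low (2011). The terms $k^{-1}$ and $(k\log N)^{-1/2}$ also arise in estimating binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), where conditional independence is assumed. Dropping that assumption is the main difficulty here and produces the term in $M$. The finite de Finetti bound of Diaconis and Freedman (1980) has error of order $k/M$ and says nothing when $k=M$.

Section~\ref{sec2} introduces the setting. Section~\ref{sec3} treats pairs and Section~\ref{sec4} general $k$. Section~\ref{sec5} gives the learning procedure and its minimax analysis. Section~\ref{sec6} considers non-binary outcomes, and Section~\ref{sec7} discusses limitations. All proofs are in the Supplementary Material.

\section{Setup}\label{sec2}

\subsection{Notation}

A matched set has covariates $X$ and $M$ units, where $2\le M\le\infty$. The units may be the two eyes of a patient, siblings, or occasions on which a recurrent condition can be treated. Unit $t$ has potential outcomes $Y_t(0),Y_t(1)\in\{0,1\}$, with $1$ favorable. It receives treatment $A_t\in\{0,1\}$.

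\begin{assumption}\label{ass1}
(i) There is no interference or carry-over, so that $Y_t=Y_t(A_t)$. (ii) The $N$ sets are independent and identically distributed. In each, $k$ units are drawn at random without replacement and assigned to treatment by independent fair coins, where $2\le k\le M$ and $k<\infty$.
\end{assumption}

We number the units of a set in random order. The sampled units are then $1,\dots,k$, and the units are exchangeable given $X$. For finite $M$ this is only a labeling convention, and it allows period effects and any serial dependence. Statements about identification refer to data from which the original labels have been removed. Let $\mathcal P_M$ be the class of all exchangeable laws for $M$ units. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Write $\mu_a(x)=\E\{Y_1(a)\mid X=x\}$ and $\tau(x)=\mu_1(x)-\mu_0(x)$. The conditional harm rate and its Fr\'echet--Hoeffding upper bound are
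\[
\THR(x)=\P\{Y_1(0)=1,Y_1(1)=0\mid X=x\},\qquad \THR_U(x)=\min\{\mu_0(x),1-\mu_1(x)\}.
\]
It is convenient to use the variables
\[
G_t=Y_t(0)+Y_t(1)-1,\qquad D_t=Y_t(1)-Y_t(0),\qquad S_t=2Y_t-1=G_t+(2A_t-1)D_t .
\]
Here $D_t$ is the treatment effect. The prognosis $G_t$ equals $1$ if the unit succeeds in both arms, $-1$ if it fails in both, and $0$ otherwise. Since $|G_t|+|D_t|=1$,
\begin{equation}\label{eq1}
\THR(x)=\tfrac12\{1-\tau(x)-\E(|G_1|\mid X=x)\}.
\end{equation}
An upper bound on the harm rate is thus a lower bound on $\E(|G_1|\mid X)$. Given the potential outcomes, the observed signs $S_t$ are independent with means $G_t$.

\subsection{Problem Description}

An ITR $\pi$ treats a future unit with probability $\pi(X)$. It uses $X$ only, so replicates are needed in the trial and not at deployment. Its reward and harm rate are
\[
R(\pi)=\E\{Y_1(0)\}+\E\{\pi(X)\tau(X)\},\qquad \THR(\pi)=\E\{\pi(X)\THR(X)\}.
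\]
Let $\Pi$ be the convex hull of a pointwise measurable class of binary rules that has VC dimension $v$ and contains both constant rules. For a harm ceiling $\lambda\in(0,1]$ and a function $H$, put
\[
R^*(H)=\sup\big\{R(\pi):\pi\in\Pi,\ \E\{\pi(X)H(X)\}\le\lambda\big\}.
\]
In the terms of Wu et al.\ (2025), $R^*(\THR)$ is the oracle reward and $R^*(\THR_U)$ is the reward of the pessimistic strategy.

We use two benchmarks that lie between them. Let $\bar Y(a)$ be the average of $Y_t(a)$ over the $M$ units of a set. The first benchmark is defined for every law:
\[
\Hs(x)=\E[\min\{\bar Y(0),1-\bar Y(1)\}\mid X=x].
\]
It is the Fr\'echet--Hoeffding bound of an analyst who is told both response rates of each set.

The second is defined in a \emph{latent-trait model}, in which the units are independent and identically distributed given $X$ and an unobserved $U$. With $p_a=\P\{Y_1(a)=1\mid X,U\}$, it is
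\[
\Hl(x)=\E[\min\{p_0,1-p_1\}\mid X=x].
\]
This is the bound of an analyst who has measured $U$. Jensen's inequality gives $\THR\le\Hs\le\Hl\le\THR_U$. For $M=\infty$, de Finetti's theorem shows that every law is a latent-trait model and that $\Hs=\Hl$. We always require safety over all of $\mathcal P_M$. The latent-trait model serves only to measure performance.

\begin{remark}
In a latent-trait model no valid bound can be smaller than $\Hl$. Making $Y_t(0)$ and $Y_t(1)$ countermonotone given $(X,U)$ raises the harm rate to $\Hl$ and leaves the law of the data unchanged. If one of the two potential outcomes is constant within sets, then $\Hs=\THR$ and the benchmark is the oracle itself.
\end{remark}

\section{Sharp Bounds from Two Replicates}\label{sec3}

\subsection{The Identified Set}

Let $M=k=2$. We condition on $X=x$ and omit it from the notation. Put $r_{ab}=\E(S_1S_2\mid A_1=a,A_2=b)$, which is twice the probability of agreement minus one. The data identify $\tau$, $\gamma=\E G_1=\mu_0+\mu_1-1$, and
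\begin{gather*}
c_{GG}=\E G_1G_2=\frac{r_{00}+r_{11}+2r_{01}}4,\qquad c_{DD}=\E D_1D_2=\frac{r_{00}+r_{11}-2r_{01}}4,\\
c_{GD}=\E G_1D_2=\frac{r_{11}-r_{00}}4 .
\end{gather*}

\begin{theorem}[Pairs]\label{thm1}
Under Assumption~\ref{ass1} with $M=k=2$, the identified set of the harm rate is the closed interval with endpoints
\begin{align*}
&\tfrac12\big[\max\{|\tau|,\ |\tau|-c_{DD},\ |c_{DD}|+|c_{GD}|\}-\tau\big],\\
&\tfrac12\big[1-\tau-\max\{|\gamma|,\ |\gamma|-c_{GG},\ |c_{GG}|+|c_{GD}|\}\big].
\end{align*}
Its width is at most $\min_a\P\{Y_1(a)\ne Y_2(a)\}$.
\end{theorem}

Keeping only the first term of each maximum gives the Fr\'echet--Hoeffding interval. The third term is what one gains by using the partner's outcome as a covariate. The second matters only under negative dependence, and the theorem says that this list is complete. The upper endpoint can replace $\THR_U(x)$ in the procedure of Wu et al.\ (2025).

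The theorem also turns their correlation assumption into something that data can establish. For example, suppose that $\mu_0=\mu_1=1/2$ and that all within-pair correlations equal $\omega\ge0$. The sharp lower bound on the correlation between $Y_1(0)$ and $Y_1(1)$ is then $2\omega-1$.

\subsection{The Two-Sequence Crossover}

The next result shows that some pairs must receive the same treatment twice, as in the design of Balaam (1968).

\begin{proposition}\label{prop1}
Let $M=k=2$, and suppose that only the assignments $(0,1)$ and $(1,0)$ are used. For every observed law, the identified set of the harm rate is the whole interval $[\max\{0,-\tau\},\ \min\{\mu_0,1-\mu_1\}]$.
\end{proposition}

Beyond the marginals, such a trial reveals only $r_{01}=c_{GG}-c_{DD}$. Strong agreement may therefore reflect either a shared prognosis or opposite effects on the two units. When $\mu_0=\mu_1=1/2$, even perfect agreement is compatible with half of all units being harmed. The assignments $(0,0)$ and $(1,1)$ separate the two explanations.

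\section{Harm Bounds from $k$ Replicates}\label{sec4}

\subsection{A Harm Score}

Substituting the observed response rates of a set into $\min\{\bar Y(0),1-\bar Y(1)\}$ can understate harm. Splitting the units into two groups restores validity, at the price of an error of order $k^{-1/2}$; see Section~\ref{sec6}. The following construction does better.

We take $k$ even, discarding one unit if necessary. If $M=\infty$, we use $M=k^2$ in the formulas. Let $U_j$ be the average of the products $S_{t_1}\cdots S_{t_j}$ over all $j$-element subsets of $\{1,\dots,k\}$. For a tuning parameter $\Omega>0$, define
\begin{gather}
T_\Omega=\frac{2}{\pi M}\sum_{j=2,4,\dots,k}(-1)^{j/2+1}\binom Mj U_j\int_0^{\Omega/M}\frac{\tan^j\alpha}{\alpha^2}\,d\alpha,\label{eq2}\\
\hat D=\frac1k\sum_{t=1}^k(2A_t-1)S_t,\qquad W_\Omega=\frac{1-\hat D-T_\Omega}{2}+\frac1\Omega .\nonumber
\end{gather}
In \eqref{eq2} and in the proof of Lemma~\ref{lem1}, $\pi$ is the usual constant. The statistic $T_\Omega$ depends only on the number of successes in the set. It is built from the identity
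\begin{equation}\label{eq3}
\prod_{t=1}^M(1+iG_t\tan\alpha)=\frac{\exp(i\alpha\sum_tG_t)}{(\cos\alpha)^{\sum_t|G_t|}} .
\end{equation}
The left side is multilinear in the units, so its terms of degree at most $k$ have unbiased estimators. The numerator on the right gives a Fourier approximation to $|\sum_tG_t|$. The denominator distorts this approximation, but the distortion is appreciable only when the $G_t$ have mixed signs. In that case $\sum_t|G_t|$ exceeds $|\sum_tG_t|$ by enough to absorb it.

\begin{lemma}\label{lem1}
Suppose that Assumption~\ref{ass1} holds and $\Omega\le\min\{k/6,\ (M\log M)^{1/2}/2\}$.

(a) For every law in $\mathcal P_M$, $\E(W_\Omega\mid X)\ge\THR(X)$.

(b) If also $\Omega\le M^{1/2}$, then $\E(W_\Omega\mid X)\le\Hs(X)+3/\Omega$ for every law in $\mathcal P_M$.

(c) In every latent-trait model, $\E(W_\Omega\mid X)\le\Hl(X)+3/\Omega$.

(d) For all possible data, $|T_\Omega|\le C\{1+k^{-1/2}\exp(5\Omega^2/k)\}$.
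\end{lemma}

\subsection{The Identification Gap}

We again condition on $X=x$. Let $\THR_U^{k,M}$ be the largest harm rate among the laws in $\mathcal P_M$ that produce the same observed distribution as the true law. For finite $M$, it is the value of a linear program over the counts of the four response types in a set. Define the worst-case gaps
\[
\Gamma_{\rm set}(k,M)=\sup(\THR_U^{k,M}-\Hs),\qquad \Gamma_{\rm lat}(k,M)=\sup(\THR_U^{k,M}-\Hl).
\]
The first supremum is over $\mathcal P_M$ and the second is over latent-trait models. Let $E_k$ be the error of the best uniform approximation to $|u|$ on $[-1,1]$ by polynomials of degree $k$.

\begin{theorem}[Identification gap]\label{thm2}
Under Assumption~\ref{ass1}, for all $2\le k\le M\le\infty$,
\[
\Gamma_{\rm set}(k,M)\asymp\frac1k+\frac1{\sqrt M},\qquad \Gamma_{\rm lat}(k,M)\asymp\frac1k+\frac1{\sqrt{M\log M}} .
\]
Moreover, $\Gamma_{\rm lat}(k,\infty)=E_k$ exactly.
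\end{theorem}

Without replication the worst-case gap is $E_1=1/2$. We have $E_2=1/8$ and $E_4\approx0.068$, and $kE_k$ tends to Bernstein's constant $0.280\ldots$ So two units from a large set already remove three quarters of the gap.

When all units are observed, $\Gamma_{\rm lat}$ is of order $(k\log k)^{-1/2}$. Assuming conditional independence would improve this to $k^{-1}$. The same improvement can be had by design, with no such assumption, by sampling the $k$ units from about $k^2/\log k$ eligible ones. A pool of smaller order does not suffice.

\section{A Replication Strategy}\label{sec5}

\subsection{Estimation Procedure}

Fix $\delta\in(0,1)$, put $n=N/\{v+\log(1/\delta)\}$, and suppose that $n\ge2$. Write $\P_N$ for the average over the $N$ sets. We use the following standard consequence of Kitagawa and Tetenov (2018, Lemmas A.1 and A.4) and McDiarmid's inequality. There is a universal $C_0$ such that, for any three statistics $W$ of a set that are bounded by $B$, with probability at least $1-\delta$ all three satisfy
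\begin{equation}\label{eq4}
\sup_{\pi\in\Pi}|\P_N\{\pi(X)W\}-\E\{\pi(X)W\}|\le C_0Bn^{-1/2}.
\end{equation}

\begin{algo}\label{alg1}\mbox{}

\emph{Step 1 (scores).} Put
\[
\Omega_1=\min\{k/6,\ (M\log M)^{1/2}/2,\ (k\log n/20)^{1/2}\},\qquad \Omega_2=\min\{\Omega_1,M^{1/2}\}.
\]
Compute $\hat D$, $W_{\Omega_1}$ and $W_{\Omega_2}$ in each set.

\emph{Step 2 (safety margin).} Let $B$ be the largest possible absolute value of these three statistics, and put $s=C_0Bn^{-1/2}$.

\emph{Step 3 (estimation of the ITR).} If $s>\lambda$, return $\hat\pi\equiv0$. Otherwise let $\hat\pi$ maximize $\P_N\{\pi(X)\hat D\}$ over the rules $\pi\in\Pi$ with $\min_{l=1,2}\P_N\{\pi(X)W_{\Omega_l}\}\le\lambda-s$.
\end{algo}

No outcome model is fitted, and the distribution of the latent trait is not estimated.

\subsection{Theoretical Analysis}

Define the rates
\begin{align*}
r_{\rm set}(n)&=\frac1k+\frac1{\sqrt M}+\frac1{\sqrt{k\log n}}+\frac1{\sqrt n},\\
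r_{\rm lat}(n)&=\frac1k+\frac1{\sqrt{M\log M}}+\frac1{\sqrt{k\log n}}+\frac1{\sqrt n}.
\end{align*}

\begin{theorem}[Safety and regret]\label{thm3}
Under Assumption~\ref{ass1}, for every law in $\mathcal P_M$, the following hold together with probability at least $1-\delta$.

(a) $\THR(\hat\pi)\le\lambda$.

(b) $R^*(\Hs)-R(\hat\pi)\le C\,r_{\rm set}(n)/\lambda$.

(c) If the law is a latent-trait model, $R^*(\Hl)-R(\hat\pi)\le C\,r_{\rm lat}(n)/\lambda$.
\end{theorem}

To state the converse, call a \emph{design} any scheme that observes at most $k$ units in each of $N$ sets, each unit under one treatment. Units and treatments may be chosen adaptively.

\begin{theorem}[Lower bound]\label{thm4}
Let $\lambda\le1/8$, $\delta\le1/8$ and $N\ge2$. Consider any design and any learner $\tilde\pi$ such that $\P\{\THR(\tilde\pi)\le\lambda\}\ge1-\delta$ for every law in $\mathcal P_M$.

(a) For some law in $\mathcal P_M$, $R^*(\Hs)-R(\tilde\pi)\ge c\lambda\,r_{\rm set}(N)$ with probability at least $3/4$.

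(b) For some latent-trait model, $R^*(\Hl)-R(\tilde\pi)\ge c\lambda\,r_{\rm lat}(N)$ with probability at least $3/4$.
\end{theorem}

For fixed $v$, $\lambda$ and $\delta$, Theorems~\ref{thm3} and~\ref{thm4} determine the minimax regret up to constants, uniformly in $(N,k,M)$. Independent fair coins are therefore a rate-optimal design. The first two terms of each rate are the cost of partial identification, and the last two are the cost of sampling.

The rates also show how to spend a budget of $b=Nk$ measurements when the sets are large enough. The best choice for $r_{\rm lat}$ is $k\asymp(b/\log b)^{1/2}$, which gives regret of order $(b\log b)^{-1/4}$.

\section{Ordinal and Continuous Outcomes}\label{sec6}

Wu et al.\ (2025) close by asking about non-binary outcomes, for which both the harm rate and the size of the harm matter. Let the outcomes lie in $[0,1]$, and keep $S_t=2Y_t-1$ in $\hat D$.

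The harm quantity is $\E[\{Y_1(0)-Y_1(1)\}_+\mid X]$. To control it, we compute $W_\Omega$, $\Hs$ and $\Hl$ for the binary outcomes $\I(Y>y)$ and integrate each over $y\in[0,1]$.

The harm rate is $\P\{Y_1(1)<Y_1(0)\mid X\}$. To control it, put
\[
\ell_t(y)=\I\{Y_t(1)<y\}+\I\{Y_t(0)>y\},\qquad \hat\ell_t(y)=2A_t\I(Y_t<y)+2(1-A_t)\I(Y_t>y).
\]
Let $L(y)$ be the average of $\ell_t(y)$ over the set, and take $\Hs=\E\{\inf_yL(y)\mid X\}$. This is the bound of Makarov (1982) applied within sets, and it agrees with the earlier definition for binary outcomes. Let $\hat y$ minimize $\sum_{t\le k/2}\hat\ell_t(y)$, and use the score $W'=(2/k)\sum_{k/2<t\le k}\hat\ell_t(\hat y)$.

\begin{proposition}\label{prop2}
(a) For the harm quantity, with the integrated scores and benchmarks, Theorems~\ref{thm3} and~\ref{thm4} hold as stated.

(b) For the harm rate, Algorithm~\ref{alg1} with the score $W'$ satisfies Theorem~\ref{thm3}(a) and (b), with $k^{-1/2}+n^{-1/2}$ in place of $r_{\rm set}(n)$. For fixed $v$ and $\lambda,\delta\le1/8$, this order is optimal when $M=O(k)$.
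\end{proposition}

\section{Conclusion}\label{sec7}

Replication can do much of the work that harm-constrained policy learning now assigns to expert opinion. With pairs, the harm rate is identified up to the test--retest discordance, provided that some pairs receive the same treatment. With more replicates, a safe learner approaches the bound that adjusts for every trait shared within a set, at the rates found above.

There are limits to these results. They require the absence of interference and carry-over. They do not identify the dependence between potential outcomes that remains once the shared traits are fixed. The constants in Lemma~\ref{lem1} are not optimized, so for small $k$ one should use Theorem~\ref{thm1} or the linear program. We have not determined the optimal dependence on $v$ and $\lambda$, or the optimal rate for the harm rate of a continuous outcome when $M$ is much larger than $k$.

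\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albert, J. M., Gadbury, G. L. and Mascha, E. J. (2005). Assessing treatment effect heterogeneity in clinical trials with blocked binary outcomes. \emph{Biometrical Journal} 47, 662--673.

Balaam, L. N. (1968). A two-period design with $t^2$ experimental units. \emph{Biometrics} 24, 61--73.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Mathematica} 37, 1--57.

Bodik, J., Huang, Y. and Yu, B. (2025). Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8, 745--764.

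Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. \emph{Physical Review Letters} 48, 291--295.

Gadbury, G. L., Iyer, H. K. and Albert, J. M. (2004). Individual treatment effects in randomized trials with binary outcomes. \emph{Journal of Statistical Planning and Inference} 121, 163--174.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, Y. and Egami, N. (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

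Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications} 26, 803--806.

Scauda, M., Freidling, T. and Zhao, Q. (2026). Counterfactual optimization of policy interventions: lexical ordering and leapfrogging. arXiv:2608.20505.

Senn, S. (2016). Mastering variation: variance components and personalised medicine. \emph{Statistics in Medicine} 35, 966--977.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{International Conference on Machine Learning}.

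Wu, P., Ding, P., Geng, Z. and Liu, Y. (2024). Quantifying individual risk for binary outcomes. arXiv:2402.10537.

Wu, P., Jiang, Q., Luo, S. and Geng, Z. (2025). Safe individualized treatment rules with controllable harm rates. arXiv:2505.05308.

Zhang, Z., Wang, C., Nie, L. and Soon, G. (2013). Assessing the heterogeneity of treatment effects via potential outcomes of individual patients. \emph{Journal of the Royal Statistical Society, Series C} 62, 687--704.

\endgroup

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm1}}

In this proof only, write $c=c_{GG}$, $d=c_{GD}$ and $c'=c_{DD}$. Given the treatments, the law of $(S_1,S_2)$ is determined by its two means and its product moment. Hence a law in $\mathcal P_2$ is compatible with the data if and only if it has the given values of $\gamma,\tau,c,d,c'$. By \eqref{eq1}, the upper endpoint follows once we show that the minimum of $\E|G_1|$ over compatible laws is
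\[
w=\max\{|\gamma|,\ |\gamma|-c,\ |c|+|d|\}.
\]

\emph{Validity.} Clearly $\E|G_1|\ge|\gamma|$. The identity $|G_1|=|G_1G_2|+|G_1D_2|$ gives $\E|G_1|\ge|c|+|d|$. On $\{-1,0,1\}^2$ we have $|G_1|+|G_2|\ge|G_1+G_2|-2G_1G_2$, which gives $\E|G_1|\ge|\gamma|-c$.

\emph{Attainment.} Exactly one of $G_t$ and $D_t$ is nonzero. Split the sixteen states of a pair into the blocks $GG$, $GD$, $DG$ and $DD$ accordingly. Call their masses $q,q_1,q_1,q'$, so that $\E|G_1|=q+q_1$.

Put $u=\E(G_1|G_2|)$ and $z=\E(|G_1|D_2)$. Let $s,s'\in\{-1,1\}$ be the values of the two nonzero variables. In the blocks $GG$, $GD$ and $DD$, the probabilities of the states are one quarter of
\[
q+u(s+s')+css',\qquad q_1+(\gamma-u)s+zs'+dss',\qquad q'+(\tau-z)(s+s')+c'ss' .
\]
The block $DG$ mirrors $GD$. Conversely, any parameters with $q+2q_1+q'=1$ that make these numbers nonnegative define a compatible law.

Define
\begin{gather*}
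F(u;c)=|c|+2(|u|-c_+)_+,\qquad z_0(y)=\tfrac12(|y+d|-|y-d|),\\
K(y,z)=\max\{|y|,|d|\}+|z-z_0(y)|.
\end{gather*}
Checking the four sign patterns shows that nonnegativity is equivalent to
\[
q\ge F(u;c),\qquad q_1\ge K(\gamma-u,z),\qquad q'\ge F(\tau-z;c').
\]
Thus $(u,z)$ belongs to some compatible law if and only if
\[
\Lambda(u,z):=F(u;c)+2K(\gamma-u,z)+F(\tau-z;c')\le1 .
\]
In that case we may put all leftover mass in $q'$ and obtain $\E|G_1|=F(u;c)+K(\gamma-u,z)$.

Start from the values $(u,z)$ of the true law, for which $\Lambda\le1$. We make three moves, none of which increases $\Lambda$.

First, replace $z$ by $z_0(\gamma-u)$, and maintain this relation from now on. This is allowed because $F(\cdot\,;c')$ is $2$-Lipschitz. Now $\Lambda=F(u;c)+J(\gamma-u)$, where
\[
J(y)=2\max\{|y|,|d|\}+F(\tau-z_0(y);c').
\]
Only the second term of $J$ varies on $|y|\le|d|$, and only the first varies on each of the two remaining half-lines. Hence $J$ is $2$-Lipschitz.

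Second, project $u$ onto $[-c_+,c_+]$. This lowers $F(u;c)$ by twice the distance moved, so $\Lambda$ does not increase.

Third, while $|\gamma-u|>|d|$, move $u$ toward $\gamma$ as far as this interval allows. This leaves $F(u;c)$ fixed and decreases $J$.

At the end, $F(u;c)+K(\gamma-u,z)=|c|+\max\{|\gamma|-c_+,|d|\}=w$, as required.

Replacing $Y_t(0)$ by $1-Y_t(0)$ interchanges $G_t$ and $D_t$. This gives the minimum of $\E|D_1|$, and hence the lower endpoint, since $\THR=(\E|D_1|-\tau)/2$. Mixtures fill the interval. Finally, the width is at most
\[
\tfrac12(1-c-c'-2|d|)=\min_a\tfrac12(1-r_{aa})=\min_a\P\{Y_1(a)\ne Y_2(a)\}.\qquad\Box
\]

\subsection{Proof of Proposition \ref{prop1}}

The data identify only the common law of $(V_0,V_1)=(Y_1(0),Y_2(1))$ and $(V_0',V_1')=(Y_2(0),Y_1(1))$. Let its cell probabilities be $p_{ij}$. Any symmetric coupling of these two vectors defines a compatible law.

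Suppose that $p_{10}\le p_{01}$. Let both vectors equal $(0,0)$ with probability $p_{00}$, both equal $(1,1)$ with probability $p_{11}$, and both equal $(0,1)$ with probability $p_{01}-p_{10}$. Let them equal $(1,0)$ and $(0,1)$, in each of the two orders, with probability $p_{10}$. Then $V_0\le V_1'$ and $V_0'\le V_1$. If $p_{10}>p_{01}$, the symmetric construction reverses both inequalities.

In either case the potential outcomes of each unit are comonotone, which attains the lower bound. Applying the construction to $(V_0,1-V_1)$ makes them countermonotone, which attains the upper bound. Mixtures give the intermediate values. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem1}}

If $M=\infty$, we apply the finite case to the first $k^2$ units, and (b) follows from (c). So let $M$ be finite. Put $a=\Omega/M\le1/6$, and note that $\tan\alpha\le1.1\alpha$ on $[0,a]$. Let $e_j$ denote the $j$th elementary symmetric polynomial, and put $U_0=1$. Then
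\[
T_\Omega=\frac2{\pi M}\int_0^a\frac{1-\operatorname{Re}g_\alpha}{\alpha^2}\,d\alpha,\qquad g_\alpha=\sum_{j=0}^k(i\tan\alpha)^j\binom MjU_j .
\]
Let $\mathcal S$ be the $\sigma$-field generated by $X$ and the unordered list of the $M$ pairs of potential outcomes. Put $m=\sum_t|G_t|$ and $\Delta=\sum_tG_t$. By Assumption~\ref{ass1}, $\binom Mj\E(U_j\mid\mathcal S)=e_j(G_1,\dots,G_M)$. Hence $\E(g_\alpha\mid\mathcal S)$ is the product \eqref{eq3} with its terms of degree above $k$ removed.

\emph{Step 1 (truncation).} Put $\xi=M\tan\alpha$. Then $\xi\le1.1k/6$, so $e\xi/k\le1/2$. The removed terms have real part at most
\[
\sum_{j\ge k+2}\frac{\xi^j}{j!}\le\xi^2\sum_{j\ge k}\Big(\frac{e\xi}k\Big)^j\le1.21M^2\alpha^2\,2^{1-k}
\]
in absolute value. Their contribution to $\E(T_\Omega\mid\mathcal S)$ is therefore at most $1.55\,\Omega2^{-k}$. This is at most $0.05/\Omega$, because $\Omega\le k/6$ and $k^2\le2^k$ for even $k$. By \eqref{eq3},
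\begin{equation}\label{eqS1}
|\E(T_\Omega\mid\mathcal S)-(F_1-F_2)|\le0.05/\Omega,
\end{equation}
where
\[
F_1=\frac2{\pi M}\int_0^a\frac{1-\cos\Delta\alpha}{\alpha^2}\,d\alpha,\qquad F_2=\frac2{\pi M}\int_0^ah(\alpha)\cos(\Delta\alpha)\,d\alpha,\qquad h(\alpha)=\frac{\sec^m\alpha-1}{\alpha^2}.
\]

\emph{Step 2 (main term).} Since $\int_0^\infty(1-\cos\Delta\alpha)\alpha^{-2}d\alpha=\pi|\Delta|/2$ and $\int_a^\infty2\alpha^{-2}d\alpha=2/a$,
\begin{equation}\label{eqS2}
|\Delta|/M-1.28/\Omega\le F_1\le|\Delta|/M .
\end{equation}

\emph{Step 3 (distortion).} The Taylor coefficients of $\sec$ are nonnegative, so $h$ is nonnegative and nondecreasing. Since $\sec a\le e^{a^2}$, we have $h(a)\le me^{ma^2}\le me^{\Omega^2/M}$. The second mean value theorem for integrals gives
\begin{equation}\label{eqS3}
|F_2|\le\frac{2m}{\pi M}\,e^{\Omega^2/M}\min\{a,\ 2/|\Delta|\}.
\end{equation}
The condition on $\Omega$ gives
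\[
e^{\Omega^2/M}\le M^{1/4},\qquad \Omega M^{-3/4}\le\tfrac12(M^{-1/2}\log M)^{1/2}\le0.43 .
\]
If $m=0$, then $F_2=0$. Otherwise there are two cases:
\begin{equation}\label{eqS4}
\begin{aligned}
|\Delta|\ge m/2:&\qquad |F_2|\le(8/\pi)M^{-3/4}\le1.1/\Omega;\\
|\Delta|<m/2:&\qquad |F_2|\le(2/\pi)\,\Omega M^{-3/4}\,m/M\le(m-|\Delta|)/M .
\end{aligned}
\end{equation}

\emph{Proof of (a).} In both cases, \eqref{eqS1}, \eqref{eqS2} and \eqref{eqS4} give $\E(T_\Omega\mid\mathcal S)\le m/M+2/\Omega$. Also $\E(\hat D\mid\mathcal S)=\bar D$, where $\bar D=\bar Y(1)-\bar Y(0)$. Hence $\E(W_\Omega\mid\mathcal S)\ge(1-\bar D-m/M)/2$. The right side is the fraction of the set that is harmed.

\emph{Proof of (b).} If $\Omega^2\le M$, then \eqref{eqS3} gives $|F_2|\le(2e/\pi)\Omega/M\le1.74/\Omega$. Thus $\E(T_\Omega\mid\mathcal S)\ge|\Delta|/M-4/\Omega$. It remains to note that
\[
\min\{\bar Y(0),1-\bar Y(1)\}=\tfrac12(1-\bar D-|\Delta|/M).
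\]

\emph{Proof of (c).} Given $(X,U)$, the $S_t$ are independent with mean $\epsilon=p_0+p_1-1$. So $\E(T_\Omega\mid X,U)$ depends only on $\epsilon$. We may therefore compute it in the model where the $G_t$ are independent, equal to $\operatorname{sign}(\epsilon)$ with probability $|\epsilon|$, and equal to $0$ otherwise. In that model $|\Delta|=m$, so \eqref{eqS1}, \eqref{eqS2} and the first line of \eqref{eqS4} give $\E(T_\Omega\mid\mathcal S)\ge m/M-3/\Omega$. Hence $\E(T_\Omega\mid X,U)\ge|\epsilon|-3/\Omega$. Now use $\min\{p_0,1-p_1\}=\{1-(p_1-p_0)-|\epsilon|\}/2$.

\emph{Proof of (d).} Let $Z$ have the $\mathrm{Beta}(k+1,M-k)$ distribution, with $Z=1$ if $M=k$. For $0\le j\le k$,
\[
\E Z^{-j}=\binom Mj\Big/\binom kj\le(eM/k)^j,
\]
because $k!/(k-j)!\ge(k!)^{j/k}\ge(k/e)^j$. Since $U_j=e_j(S_1,\dots,S_k)/\binom kj$, we obtain
\[
g_\alpha=\E_Z\prod_{t=1}^k\big(1+iS_tZ^{-1}\tan\alpha\big).
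\]
Put $\omega=M\alpha$, so that $\xi\le1.1\omega$. The binomial theorem gives
\[
|g_\alpha|\le\E_Z(1+Z^{-2}\tan^2\alpha)^{k/2}\le\sum_{l\ge0}\frac{(k/2)^l}{l!}\Big(\frac{e\xi}k\Big)^{2l}\le\exp(5\omega^2/k).
\]
For $\omega\le1$ we also have $|1-\operatorname{Re}g_\alpha|\le\cosh\xi-1\le1.21\omega^2$, since $|U_j|\le1$. Write
\[
T_\Omega=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}g_{\omega/M}}{\omega^2}\,d\omega,
\]
and split the range at $1$ and $k^{1/2}$. The first two parts are bounded by a constant, and the third by $2k^{-1/2}\exp(5\Omega^2/k)$. \hfill$\Box$

\subsection{Least Favorable Laws}

The lower bounds use two published results. First, $dE_d$ converges to a positive limit, so that $E_d\ge c/d$ (Bernstein, 1914). Second, for $d\ge2$ and $0<b\le1$, there are probability measures $\nu_0,\nu_1$ on $[-b,b]$ with the same first $d$ moments and
\begin{equation}\label{eqS5}
\int|\epsilon|\,d\nu_1-\int|\epsilon|\,d\nu_0=2bE_d .
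\end{equation}
This is Lemma 1 of Cai and Low (2011), rescaled. Their measures are symmetric and $E_{2l+1}=E_{2l}$, which covers odd $d$.

For a law $\nu$ on $[-1,1]$, draw $\epsilon\sim\nu$ and then $j$ independent signs with mean $\epsilon$. Let $Q_\nu^j$ be the law of these signs.

\begin{lemma}\label{lemS1}
If $b^2\le d/(4ej)$, the total variation distance between $Q_{\nu_0}^j$ and $Q_{\nu_1}^j$ is at most $2^{-d}$. If $d\ge j$, the two laws are equal for every $b$.
\end{lemma}

\emph{Proof.} With respect to the uniform law on $\{-1,1\}^j$, the density of $Q^j_\nu$ at $\sigma$ is
\[
\int\prod_t(1+\epsilon\sigma_t)\,d\nu=\sum_{I\subseteq\{1,\dots,j\}}\Big(\int\epsilon^{|I|}d\nu\Big)\prod_{t\in I}\sigma_t .
\]
The terms with $|I|\le d$ agree for $\nu_0$ and $\nu_1$, which proves the second claim. By Parseval's identity, the squared $L_2$ distance between the two densities is at most
\[
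4\sum_{l>d}\binom jlb^{2l}\le4\sum_{l>d}(ejb^2/l)^l\le\tfrac43\,4^{-d}.
\]
Total variation is at most half the $L_2$ distance. \hfill$\Box$

\begin{lemma}\label{lemS2}
Let $N\ge2$, and let $(\rho,H)$ be one of the following:

(i) $\rho=k^{-1}$, (ii) $\rho=(k\log N)^{-1/2}$, or (iii) $\rho=N^{-1/2}$, with $H$ either benchmark;

(iv) $\rho=(M\log M)^{-1/2}$ with $H=\Hl$; \quad (v) $\rho=M^{-1/2}$ with $H=\Hs$.

\noindent In (iv) and (v) let $M$ be finite. Then there are a latent-trait model $P$ and a law $P'\in\mathcal P_M$, both with $\tau=1/2$ and no covariates, such that
\[
H(P)\ge1/8,\qquad H(P)+c\rho\le\THR(P')\le1/4 .
\]
Under any design, the two laws of the data are within total variation distance $1/8$. In cases (i), (iv) and (v) they are equal.
\end{lemma}

\emph{Proof.} Each model is built in two stages. We first draw a base value of $(Y_t(0),Y_t(1))$ for every unit. We then overwrite it by $(0,1)$ with probability $1/2$, independently across units. We use two kinds of model.

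In the \emph{sign model} for an exchangeable law $Q$ on $\{-1,1\}^M$, draw $\sigma\sim Q$. The base values are $Y_t(0)=Y_t(1)=(1+\sigma_t)/2$. No unit is harmed.

In the model $P_\nu$, draw $\epsilon\sim\nu$. Independently across units, the base values are $Y_t(0)=Y_t(1)=\I(\epsilon>0)$ with probability $|\epsilon|$. Otherwise they are $(0,1)$ or $(1,0)$ with equal probability. This is a latent-trait model with $U=\epsilon$. All nonzero $G_t$ in a set have the same sign, so
\begin{equation}\label{eqS6}
\THR=\Hs=\Hl=\tfrac14\Big(1-\int|\epsilon|\,d\nu\Big).
\end{equation}
Both kinds of model have $\tau=1/2$.

In $P_\nu$, given $\epsilon$, the units are independent and the base outcome in either arm is Bernoulli with mean $(1+\epsilon)/2$. Each unit is observed in one arm only. Hence $P_\nu$ produces the same data as the sign model for $Q_\nu^M$, under any design. In a sign model, exchangeability shows that the signs of the successively chosen units are distributed as $\sigma_1,\dots,\sigma_k$. The data are thus a randomized function of $N$ independent vectors of $k$ signs, and it suffices to compare the laws of these vectors.

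In cases (i)--(iii) we take $P=P_{\nu_1}$ and $P'=P_{\nu_0}$, with both measures supported on $[-1/2,1/2]$. By \eqref{eqS6}, both harm rates lie in $[1/8,1/4]$.

(i) Use \eqref{eqS5} with $b=1/2$ and $d=k$. The sign laws agree, and the gap $\THR(P')-H(P)$ equals $E_k/4\ge c/k$.

(ii) Put $d=\lceil\log_2(8N)\rceil$. If $d>ek$, then $\rho\le C/k$ and case (i) applies. Otherwise use \eqref{eqS5} with $b^2=d/(4ek)\le1/4$. By Lemma~\ref{lemS1}, the distance for $N$ sets is at most $N2^{-d}\le1/8$. The gap is $bE_d/2\ge c(kd)^{-1/2}$.

(iii) Let $\nu_l$ put mass $q_l$ at $1/2$ and the remainder at $0$, where $q_0=1/2$ and $q_1=1/2+1/(16\sqrt N)$. The Kullback--Leibler divergence between the laws of the $N$ latent values is at most $4N(q_1-q_0)^2=1/64$. Pinsker's inequality bounds the distance by $1/8$. The gap is $1/(128\sqrt N)$.

In cases (iv) and (v) we may assume that $M$ exceeds a large universal constant. Otherwise $\rho\le C/k$, because $k\le M$, and case (i) applies.

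(iv) Use \eqref{eqS5} with $d=\lceil2\log_2(M+1)\rceil$ and $b^2=d/(4eM)\le1/4$. Put $\theta=1/(M+1)$, and let $\nu_*$ be uniform on $[-1,1]$. Consider the number of positive signs. By Lemma~\ref{lemS1}, each of its values has probabilities under $Q^M_{\nu_0}$ and $Q^M_{\nu_1}$ that differ by at most $\theta^2$. Under $Q^M_{\nu_*}$, each value has probability exactly $\theta$. Since all three laws are exchangeable,
\[
Q=\theta^{-1}\big(Q^M_{\nu_1}+\theta Q^M_{\nu_*}-Q^M_{\nu_0}\big)
\]
is an exchangeable probability law.

Let $P=P_\nu$ with $\nu=(\nu_1+\theta\nu_*)/(1+\theta)$. Let $P'$ be the mixture of $P_{\nu_0}$ and the sign model for $Q$, with weights proportional to $1$ and $\theta$. The two sign laws are equal by the definition of $Q$. Since $\int|\epsilon|\,d\nu\le1/2$, we have $\Hl(P)\ge1/8$. By \eqref{eqS5} and \eqref{eqS6},
\[
\THR(P')-\Hl(P)=\frac{2bE_d-\theta/2}{4(1+\theta)}\ge\frac c{\sqrt{M\log M}}
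\]
for large $M$.

(v) Let $P$ be the sign model with independent fair signs. Let $P'=P_\nu$, where $\nu$ is the point mass at $0$. The sign laws agree, and $\THR(P')=1/4$. Under $P$, the sum $\Delta=\sum_tG_t$ has $\E\Delta^2=M/2$ and $\E\Delta^4\le M^2$. H\"older's inequality gives
\[
(8M)^{-1/2}\le\E|\Delta|/M\le(2M)^{-1/2}.
\]
Since $\Hs(P)=1/4-\E|\Delta|/(2M)$, the claim follows for $M\ge8$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

Let $P$ be the true law, and let $P'\in\mathcal P_M$ produce the same observed distribution. By Lemma~\ref{lem1}(a),
\[
\THR(P')\le\E_{P'}W_\Omega=\E_PW_\Omega .
\]
The upper bounds follow from Lemma~\ref{lem1}(b) and (c), each with the largest admissible $\Omega$. The lower bounds follow from cases (i), (iv) and (v) of Lemma~\ref{lemS2}.

Now let $M=\infty$, so that $P$ and $P'$ are both latent-trait models. They have the same $\tau$. They also give $\epsilon=p_0+p_1-1$ the same moments $\E\epsilon^j=\E S_1\cdots S_j$ for $j\le k$. If $p$ is the best polynomial approximation to $|u|$ of degree $k$, then
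\[
\E_{P'}|G_1|\ge\E_{P'}|\epsilon|\ge\E_{P'}p(\epsilon)-E_k=\E_Pp(\epsilon)-E_k\ge\E_P|\epsilon|-2E_k .
\]
By \eqref{eq1}, $\THR(P')\le\Hl(P)+E_k$.

For the reverse inequality, take $\nu_0$ and $\nu_1$ from \eqref{eqS5} with $b=1$ and $d=k$. Use the base values of $P_{\nu_1}$ and $P_{\nu_0}$, without overwriting. These two laws produce the same data, and each has $\THR=\Hl=(1-\int|\epsilon|\,d\nu_l)/2$. The difference is $E_k$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}

Both $\Omega_1$ and $\Omega_2$ exceed $1/4$, and $\exp(5\Omega_l^2/k)\le n^{1/4}$. Lemma~\ref{lem1}(d) therefore gives $B\le C(1+k^{-1/2}n^{1/4})$. Hence
\[
s\le C(n^{-1/2}+k^{-1/2}n^{-1/4})\le C\{n^{-1/2}+(k\log n)^{-1/2}\}.
\]
It follows that $s+1/\Omega_1\le Cr_{\rm lat}(n)$ and $s+1/\Omega_2\le Cr_{\rm set}(n)$.

If $s>\lambda$, then $\hat\pi\equiv0$ is safe and its regret is at most $1\le s/\lambda$. Suppose that $s\le\lambda$, and work on the event that \eqref{eq4} holds for $\hat D$, $W_{\Omega_1}$ and $W_{\Omega_2}$. For some $l$, Lemma~\ref{lem1}(a) gives
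\[
\THR(\hat\pi)\le\E(\hat\pi W_{\Omega_l})\le\P_N(\hat\pi W_{\Omega_l})+s\le\lambda,
\]
where $\hat\pi$ is held fixed in the expectation. This proves (a).

Let $(H,\Omega)$ be $(\Hs,\Omega_2)$ for part (b) and $(\Hl,\Omega_1)$ for part (c). Take any $\pi\in\Pi$ with $\E(\pi H)\le\lambda$. By Lemma~\ref{lem1}, $\P_N(\pi W_\Omega)\le\lambda+3/\Omega+s$. The rule $\kappa\pi$ with $\kappa=(\lambda-s)/(\lambda+3/\Omega+s)$ is therefore feasible in Step 3. Since $\E(\hat D\mid X)=\tau(X)$,
\[
\E(\hat\pi\tau)\ge\P_N(\hat\pi\hat D)-s\ge\P_N(\kappa\pi\hat D)-s\ge\kappa\E(\pi\tau)-2s .
\]
Thus $R(\pi)-R(\hat\pi)\le1-\kappa+2s\le(4s+3/\Omega)/\lambda$. Taking the supremum over $\pi$ proves (b) and (c). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}

Let $\rho$ be the largest of the four terms in the relevant rate. Take $P$ and $P'$ from Lemma~\ref{lemS2}, and let $X$ be independent of the outcomes, with the same law in both. Write $H=H(P)$ and $H'=\THR(P')$. Let $\kappa$ be the fraction of the population that $\tilde\pi$ treats.

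Safety under $P'$ gives $\kappa\le\lambda/H'$ with $P'$-probability at least $7/8$. The same event has $P$-probability at least $3/4$. Since $\lambda\le1/8\le H$, the constant rule $\lambda/H$ belongs to $\Pi$, and it is feasible for $R^*(H)$. As $\tau=1/2$ and $H,H'\le1/4$, on this event
\[
R^*(H)-R(\tilde\pi)\ge\frac\lambda2\Big(\frac1H-\frac1{H'}\Big)\ge8\lambda(H'-H)\ge c\lambda\rho.\qquad\Box
\]

\subsection{Proof of Proposition \ref{prop2}}

The proof of Theorem~\ref{thm3} uses only the bound $B$ and the inequalities for the conditional means of the scores.

(a) We have
\[
\{Y(0)-Y(1)\}_+=\int_0^1\I\{Y(0)>y,\ Y(1)\le y\}\,dy .
\]
Integrating the inequalities of Lemma~\ref{lem1} over $y$ therefore gives Theorem~\ref{thm3}. For binary outcomes the harm quantity equals the harm rate, so Theorem~\ref{thm4} applies as well.

(b) Clearly $0\le W'\le2$. Define $\mathcal S$ as in the proof of Lemma~\ref{lem1}. Let $L_1$ and $\hat L_1$ be the averages of $\ell_t$ and $\hat\ell_t$ over the first $k/2$ units. Let $L_2$ be the average of $\ell_t$ over the remaining $M-k/2$ units. Given $\mathcal S$ and the first $k/2$ units, the mean of $W'$ is $L_2(\hat y)$. Since $\ell_t(y)\ge\I\{Y_t(1)<Y_t(0)\}$ for every $y$, it follows that $\E(W'\mid X)$ is at least the harm rate.

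For the upper bound, $k/2\le M-k/2$ implies $|L_2-L|\le|L_1-L|$. By the definition of $\hat y$,
\[
L_2(\hat y)\le\inf_yL(y)+2\|\hat L_1-L_1\|_\infty+3\|L_1-L\|_\infty .
\]
We have $\hat\ell_t(y)-\ell_t(y)=(2A_t-1)[\I\{Y_t(1)<y\}-\I\{Y_t(0)>y\}]$. After ordering the units by each potential outcome, Doob's maximal inequality gives $\E(\|\hat L_1-L_1\|_\infty\mid\mathcal S)\le Ck^{-1/2}$.

The term $\|L_1-L\|_\infty$ is at most a sum of two Kolmogorov distances for a sample drawn without replacement. Its expectation is at most that for sampling with replacement, by the convex comparison of Hoeffding (1963, Theorem 4), whose proof applies to vector-valued populations. The Dvoretzky--Kiefer--Wolfowitz inequality then bounds it by $Ck^{-1/2}$. Hence $\E(W'\mid X)\le\Hs(X)+Ck^{-1/2}$, which gives the regret bound.

Binary outcomes are a special case, so Theorem~\ref{thm4}(a) gives a lower bound of order $M^{-1/2}+N^{-1/2}$. This matches the upper bound when $M=O(k)$. \hfill$\Box$

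\end{document}
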